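# GENERIC WELL-POSEDNESS FOR QUASI-AUTONOMOUS GRADIENT SYSTEMS OF EXPANSIVE TYPE GOVERNED BY A CONTINUOUS CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cauchy problem
$$\dot u(t)\in\partial\phi(u(t))+G(u(t))+f(t),\qquad u(0)=x,$$
in a real Hilbert space $H$, with no compactness assumption. The function $\phi$ is proper, convex and lower semicontinuous, and $x$ is an interior point of its domain. The map $G$ is the sum of a Lipschitz map and finitely many bounded linear images of gradients of $C^1$ convex functions. For every such $x$ and $1\le p<+\infty$, we prove that a residual set of forcing terms $f\in L^p((0,+\infty);H)$ yields a unique maximal solution in the interior of the domain. On compact intervals, this solution is stable under perturbation of the data and is the limit of the explicit Euler scheme. Two infinite-dimensional examples show that both the forcing term and the gradient structure are needed. There is a convex function with Hölder continuous gradient for which $\dot u=\nabla\phi(u)$ has no local solution from a generic initial point. There is also a continuous monotone operator $A$ for which $\dot u=Au+f$ has, from each initial point, no local solution for generic $f$.

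*2020 Mathematics Subject Classification.* 34G20, 34G25, 47J35, 47H05, 54E52.

*Key words and phrases.* Expansive type gradient system; generic well-posedness; convex function; Peano theorem; variational principle.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\mathbb B(x,r)$ is an open ball. Measurable means strongly measurable, and $L^p(0,T)$ stands for $L^p((0,T);H)$. A property is *generic* if it holds on a residual set.

If $A$ is a maximal monotone operator, the Cauchy problem for $\dot u+Au\ni f$ is well posed; see [5]. Changing the sign gives the system of expansive type
$$\dot u(t)\in Au(t)+f(t),\tag{1.1}$$
whose model is the backward heat equation. Djafari Rouhani [7, 8] described the asymptotic behavior of those solutions of (1.1) which happen to exist. Djafari Rouhani and Rahimi Piranfar [9] treated $A=\nabla\phi$ with $\phi$ quasiconvex, in continuous and discrete time. They noted that expansive systems are ill posed in general, and secured existence and uniqueness by requiring $\nabla\phi$ to be Lipschitz continuous. They also asked for an extension to nondifferentiable $\phi$. The first obstacle to such an extension is the Cauchy problem itself.

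In finite dimensions, Bressan, Cellina and Colombo [4] proved existence for upper semicontinuous cyclically monotone right-hand sides. Uniqueness holds there for almost every initial point; see Lions and Seeger [16] and their references. The corresponding existence results in Hilbert spaces rely on compactness [6, 17].

Without compactness even Peano's theorem fails [12], and a continuous vector field may have no integral curve at all [13, 18]. Lasota and Yorke [15] showed that existence holds for a generic vector field, but this gives no information on a prescribed one. Well-posedness for a prescribed field can be restored by adding a rough path or a singular noise [11, 1]. Such perturbations are distributions in time rather than functions.

In this article we show that a generic integrable forcing term is enough when the field is built from convex functions. We consider
$$\dot u(t)\in\partial\phi(u(t))+G(u(t))+f(t),\qquad u(0)=x,\tag{1.2}$$
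under the following standing assumptions.

* **(H1)** The function $\phi:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $\Omega=\operatorname{int}\operatorname{dom}\phi$ is nonempty.
* **(H2)** $G=B+\sum_{i=1}^{l}M_i\nabla\phi_i$, where $B:H\to H$ is Lipschitz continuous, the $M_i$ are bounded linear operators, and the $\phi_i:H\to\mathbb R$ are convex and of class $C^1$.

The main case is $G=0$. The term $G$ also brings in the systems of [9], gradient flows of differences of $C^1$ convex functions, and Hamiltonian systems with a $C^1$ convex Hamiltonian. Arbitrary quasiconvex functions are not covered.

In Section 2 we prove that, for every $x\in\Omega$ and $1\le p<+\infty$, problem (1.2) has a unique and stable maximal solution in $\Omega$ for generic $f\in L^p(0,+\infty)$ (Theorem 2.5). To our knowledge, the existence statement is new even for $G=0$ and $\phi\in C^1$. In Section 3 we show that the explicit discretization converges to this solution, however the subgradients are chosen. Section 4 shows that the theorem fails for general continuous monotone operators (Theorem 4.1). It also shows that, in infinite dimensions, a generic forcing term cannot be replaced by a generic initial point (Theorem 4.5).

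The Baire category scheme is the classical one of [15], and the difficulty is to produce a dense set of stable data. A continuous convex function on a Hilbert space is touched from above by a paraboloid at a dense set of points [10, 3]. We use this idea on a space of paths with half a derivative in time, a norm familiar from linear parabolic theory [14]. In this norm the paraboloid gives a closed stability estimate, while the touching path stays close to the original one in $W^{1,p}$. We need the following case of Stegall's variational principle.

**Lemma 1.1** ([19]). *Let $S$ be a closed ball of a Hilbert space $E$, and let $\Theta:S\to\mathbb R$ be upper semicontinuous and bounded above. Then there are $\omega\in E$ of arbitrarily small norm such that $\Theta+\langle\omega,\cdot\rangle_E$ attains its maximum on $S$.*

In particular, let $I:E\to\mathbb R$ be Lipschitz continuous and $C>0$. Applying the lemma to $I-\frac C2\|\cdot\|_E^2$ on a large ball, we find arbitrarily small $\omega$ for which $I-\frac C2\|\cdot-\omega\|_E^2$ attains its maximum on $E$.

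## 2. Continuous case

We write $\phi_0=\phi$, and $M_0$ is the identity. A *solution* on $[0,T]$ is a function $u\in W^{1,1}((0,T);H)$ with $u(0)=x$ which satisfies the inclusion in (1.2) almost everywhere. For $\eta>0$, an *$\eta$-solution* with data $(x,f)$ is a function $v\in W^{1,1}((0,T);H)$ with $v(0)=x$ such that, for some measurable $y$,
$$\dot v(t)\in\partial\phi(y(t))+G(y(t))+f(t),\qquad\|y(t)-v(t)\|\le\eta\quad\text{a.e.}\tag{2.1}$$
A solution $u$ on $[0,T]$ is called *stable* if it has the following property.

> For every $\varepsilon>0$ there is $\eta>0$ such that, if $\|x'-x\|+\|f'-f\|_{L^1(0,T)}\le\eta$ and $T'\le T$, then every $\eta$-solution $v$ on $[0,T']$ with data $(x',f')$ satisfies $\max_{[0,T']}\|v-u\|\le\varepsilon$.

A stable solution is the only solution on each interval $[0,T']\subset[0,T]$.

Until Theorem 2.5 we fix $T>0$ and make the additional assumption

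* **(L)** The functions $\phi_0,\dots,\phi_l$ are Lipschitz continuous on $H$, and the sum of their Lipschitz constants is at most $L$.

Let $\mathcal S_\eta(x,f)\subset C([0,T];H)$ be the set of $\eta$-solutions on $[0,T]$, and put
$$d(x,f)=\inf_{\eta>0}\operatorname{diam}\mathcal S_\eta(x,f).$$

**Proposition 2.1.** *Assume (L). The sets $\mathcal S_\eta(x,f)$ are nonempty, and $d$ is upper semicontinuous on $H\times L^1(0,T)$. If $d(x,f)=0$, then (1.2) has a stable solution on $[0,T]$.*

*Proof.* Given a partition $(t_j)$ of $[0,T]$, set $v(0)=x$ and
$$\dot v=q_j+G(v(t_j))+f\quad\text{on }[t_j,t_{j+1}],\qquad q_j\in\partial\phi(v(t_j)).$$
Since $G$ has linear growth, Gronwall's lemma bounds $v$ independently of the partition. Hence $v\in\mathcal S_\eta(x,f)$ when the partition is fine enough. The same construction extends any $\eta$-solution from $[0,T']$ to $[0,T]$.

Let $\|x'-x\|+\|f'-f\|_{L^1}\le\eta$ and $\Delta(t)=x'-x+\int_0^t(f'-f)$. Then $\|\Delta(t)\|\le\eta$ and
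$$\mathcal S_\eta(x',f')-\Delta\subset\mathcal S_{2\eta}(x,f).\tag{2.2}$$
Thus $d(x',f')\le\operatorname{diam}\mathcal S_{2\eta}(x,f)$, which proves upper semicontinuity.

Suppose $d(x,f)=0$. Take $v_k\in\mathcal S_{1/k}(x,f)$, with $\dot v_k=q_k+G(y_k)+f$ and $q_k\in\partial\phi(y_k)$. The sequence $v_k$ is Cauchy, so $v_k$ and $y_k$ converge in $L^\infty(0,T)$ to a continuous function $u$. Then $G(y_k)\to G(u)$ in $L^2(0,T)$, and a subsequence of $q_k$ converges weakly in $L^2(0,T)$ to some $q$. By demiclosedness of maximal monotone operators [5, Chapter II], $q\in\partial\phi(u)$ a.e. So $u$ is a solution. Since $u\in\mathcal S_{2\eta}(x,f)$ for all $\eta$, stability follows from (2.2) and the extension property. □

Next we construct an approximate trajectory near which $\partial\phi$ has small oscillation most of the time.

**Lemma 2.2.** *Assume (L). Let $x\in H$, $f\in C([0,T];H)$ and $0<\varepsilon<\min\{1,T\}$. There are a Lipschitz path $\bar u$ with $\bar u(0)=x$, a measurable function $\bar a_0$ with values in the range of $\partial\phi$, a number $r>0$, and a measurable set $J\subset[0,T]$ of measure at least $T-\varepsilon$, such that*
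$$\|\dot{\bar u}-\bar a_0-G(\bar u)-f\|\le\varepsilon\quad\text{a.e.},\tag{2.3}$$
$$\|q-\bar a_0(t)\|\le\varepsilon\quad\text{whenever }t\in J,\ y\in\mathbb B(\bar u(t),r),\ q\in\partial\phi(y).\tag{2.4}$$

*Proof.* We first construct one piece of the path, starting from a point $b$ at a time $t_0<T$. Put $e=G(b)+f(t_0)$ and
$$R(\rho)=\sup\{\|q+e\|^2:q\in\partial\phi(\mathbb B(b,\rho))\},\qquad R=\inf_{\rho>0}R(\rho).$$
Fix $\rho$ with $R(\rho)\le R+\varepsilon^2/3$. Choose $\sigma\in(0,T-t_0]$ so small that $\sigma(L+\|e\|)\le\rho/2$ and
$$\|G(y)+f(t)-e\|\le\varepsilon\quad\text{for }\|y-b\|\le\sigma(L+\|e\|),\ t\in[t_0,t_0+\sigma].$$
Let $\sigma'=\varepsilon\sigma/(2T)$, and take $0<r<\rho/2$ with $8Lr/\sigma'\le\varepsilon^2/3$. Finally choose $b'\in\mathbb B(b,r)$ and $a\in\partial\phi(b')$ with $\|a+e\|^2\ge R-\varepsilon^2/3$. On $[t_0,t_0+\sigma)$ set
$$\bar u(t)=b+(t-t_0)(a+e),\qquad\bar a_0(t)=a.$$
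Then (2.3) holds on this interval.

Let $t\in[t_0+\sigma',t_0+\sigma)$, $y\in\mathbb B(\bar u(t),r)$ and $q\in\partial\phi(y)$. By monotonicity,
$$0\le\langle q-a,y-b'\rangle\le(t-t_0)\langle q-a,a+e\rangle+4Lr.$$
Since $y\in\mathbb B(b,\rho)$, we obtain
$$\|q-a\|^2=\|q+e\|^2-\|a+e\|^2-2\langle q-a,a+e\rangle\le\frac{2\varepsilon^2}3+\frac{8Lr}{\sigma'}\le\varepsilon^2.$$
So (2.4) holds on the piece, except on a fraction $\varepsilon/(2T)$ of it.

Consider the families of such pieces whose intervals partition some $[0,T')$ and which form a Lipschitz path issued from $x$. Order them by extension. Each family is countable. By (2.3) and Gronwall's lemma, all these paths have a common Lipschitz constant, so the union of a chain is again such a family. Zorn's lemma gives a maximal family, and the construction above forces $T'=T$.

The good parts of its pieces have total length $T-\varepsilon/2$. We let $J$ consist of finitely many of them, of total length at least $T-\varepsilon$, and take the smallest of the corresponding radii $r$. □

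For $\lambda\ge1$ and $s\in\mathbb R$ put
$$m(s)=\frac1{\lambda(1+e^{-s})},\qquad\theta(s)=e^{-s/4}.$$
Let $\Lambda$ be the Fourier multiplier in the variable $s$ with symbol $(4+\xi^2)^{1/2}$. We equip $E=H^{1/2}(\mathbb R;H)$ and its dual with the norms
$$\|w\|_E=\|\Lambda^{1/2}w\|_{L^2(ds)},\qquad\|w\|_{E^*}=\|\Lambda^{-1/2}w\|_{L^2(ds)}.$$
Thus $\|w\|_{E^*}\le\|w\|_{L^2(ds)}\le\|w\|_E$. In this section a prime on a function denotes $d/ds$.

**Lemma 2.3.** *Let $1<p<+\infty$, and let $h:\mathbb R\to H$ be bounded, measurable, and zero for large $s$. Then $Z=\theta^{-1}\Lambda^{-1}(\theta mh)$ is locally absolutely continuous, and*
$$\|Z(s)\|\le c_0\,m(s)\|h\|_\infty,\qquad\int_{\mathbb R}\|Z'\|^pm^{1-p}\,ds\le c_p\int_{\mathbb R}\|h\|^pm\,ds,$$
*where $c_0$ is an absolute constant and $c_p$ depends only on $p$.*

*Proof.* The operator $\Lambda^{-1}$ is convolution with $\Gamma=\Gamma^+*\Gamma^-$, where
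$$\Gamma^\pm(s)=(\pi|s|)^{-1/2}e^{-2|s|}\mathbf 1_{\{\pm s>0\}}.$$
For $|\beta|<2$, the kernel $\Gamma_\beta(s)=e^{\beta s}\Gamma(s)$ is integrable and has Fourier transform
$$(2-\beta+i\xi)^{-1/2}(2+\beta-i\xi)^{-1/2}.$$
We have $Z=\Gamma_{1/4}*(mh)$ and $m(s-\sigma)\le e^{|\sigma|}m(s)$. The first estimate follows, because $e^{|\sigma|}\Gamma_{1/4}(\sigma)$ is integrable.

The symbol $\mathfrak m(\xi)=i\xi\widehat{\Gamma_\beta}(\xi)$ is bounded, and so is $\xi\,d\mathfrak m/d\xi$. By Mikhlin's theorem for Hilbert-valued functions [2, Theorem 6.1.6], such a symbol defines a bounded operator on $L^p(\mathbb R;H)$. Hence convolution with $\Gamma_\beta$ is bounded from $L^p$ to $W^{1,p}$.

For $\nu\in\{0,1-1/p\}$ we have $e^{-\nu s}Z=\Gamma_{1/4-\nu}*(e^{-\nu s}mh)$, and therefore
$$\int\|Z'\|^pe^{-\nu ps}\,ds\le c_p\int\|mh\|^pe^{-\nu ps}\,ds.$$
We add these two inequalities. Since $m^{1-p}$ is comparable to $\lambda^{p-1}(1+e^{-(p-1)s})$, with constants depending only on $p$, the second estimate follows. □

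**Proposition 2.4.** *Assume (L). For every $x\in H$, $1\le p<+\infty$ and $\delta>0$, the set $\{g\in L^p(0,T):d(x,g)<\delta\}$ is dense in $L^p(0,T)$.*

*Proof.* We may assume $p>1$, and it suffices to approximate a continuous function $f$. Let $K$ be the Lipschitz constant of $B$, and put
$$M=\sum_{i=0}^l\|M_i\|,\qquad C=\frac1{64M},\qquad\Phi=\sum_{i=0}^l\phi_i.$$
We shall choose parameters $\varepsilon,\lambda,\gamma,\eta$ in this order. Constants denoted by $c$ depend only on $L,K,M,l,p,T$. Those denoted by $c_\lambda$ may also depend on $\lambda$.

*Step 1: change of time.* Take $\bar u,\bar a_0,J,r$ from Lemma 2.2. Put $\bar a_i=\nabla\phi_i(\bar u)$ for $i\ge1$, and $\bar a=\sum_{i=0}^l\bar a_i$. The gradients are continuous and $\bar u([0,T])$ is compact. After decreasing $r$, we therefore have, for $0\le i\le l$,
$$\|q-\bar a_i(t)\|\le\varepsilon\quad\text{whenever }t\in J,\ y\in\mathbb B(\bar u(t),r),\ q\in\partial\phi_i(y).\tag{2.5}$$
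Fix $\lambda\ge\max\{1,32K\}$ such that
$$\frac{2Lc_0}{C\lambda}<\min\Big\{\frac r2,\varepsilon\Big\}.\tag{2.6}$$

We identify $t\in(0,+\infty)$ with $s\in\mathbb R$ through $t=\lambda^{-1}\log(1+e^s)$, so that $dt=m\,ds$. Functions on $[0,T]$ are extended by zero unless stated otherwise. The weight $\theta$ is bounded away from zero for $t\le T$. Also $\theta^2m\in L^1(ds)$ and $\theta m\in L^2(ds)$. Hence
$$\int_0^T\theta^2dt\le c_\lambda,\qquad\int_0^T\theta\|w\|\,dt+\|w/\theta\|_{L^2(0,T)}\le c_\lambda\|w\|_E\quad(w\in E).\tag{2.7}$$

*Step 2: a touching paraboloid.* By (2.7), the functional
$$I(w)=\int_0^T\theta^2\big[\Phi(\bar u+w/\theta)-\langle\bar a,w/\theta\rangle\big]\,dt$$
is Lipschitz continuous on $E$. Let $\gamma\in(0,1)$. By Lemma 1.1, there is $\omega\in E$ with $\|\omega\|_E\le\gamma$ such that $I-\frac C2\|\cdot-\omega\|_E^2$ attains its maximum at some $w^*$.

Put $z=\bar u+w^*/\theta$, and let $a_i(t)$ be the element of least norm in $\partial\phi_i(z(t))$. It is measurable, as a pointwise limit of Yosida approximations. Set $a=\sum_{i=0}^la_i$ and
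$$D(t,\zeta)=\Phi(z(t)+\zeta)-\Phi(z(t))-\langle a(t),\zeta\rangle.$$
The function $D(t,\cdot)$ is nonnegative and $2L$-Lipschitz. Maximality gives, for all $w\in E$,
$$\int_0^T\theta^2D(t,w/\theta)\,dt+\int_0^T\theta\langle a-\bar a,w\rangle\,dt\le C\langle w^*-\omega,w\rangle_E+\frac C2\|w\|_E^2.$$
Replace $w$ by $\sigma w$ and let $\sigma\to0$ from both sides. Since $D\ge0$, the two linear terms must agree. Consequently
$$C\Lambda(w^*-\omega)=\theta m(a-\bar a),\tag{2.8}$$
$$\int_0^T\theta^2D(t,w/\theta)\,dt\le\frac C2\|w\|_E^2\qquad\forall w\in E.\tag{2.9}$$

*Step 3: the new forcing term.* Let $Z=(w^*-\omega)/\theta$. By (2.8), Lemma 2.3 applies with $h=(a-\bar a)/C$. Together with (2.6), it shows that $Z\in W^{1,p}((0,T);H)$ and
$$Z|_{t=0}=0,\qquad\|Z\|_\infty<\min\{r/2,\varepsilon\},\qquad\|\dot Z\|_{L^p(0,T)}\le c\|a-\bar a\|_{L^p(0,T)}.$$
We have $z-\bar u=Z+\omega/\theta$. If $\gamma$ is small, (2.7) shows that $\|\omega/\theta\|<r/2$ outside a subset of $[0,T]$ of measure at most $\varepsilon$. By (2.5), $\|a_i-\bar a_i\|\le\varepsilon$ outside a set of measure at most $2\varepsilon$. As $\|a_i-\bar a_i\|\le2L$ everywhere, we get $\|a_i-\bar a_i\|_{L^p}\le c\varepsilon^{1/p}$.

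Define
$$u=\bar u+Z,\qquad g=\dot u-\sum_{i=0}^lM_ia_i-B(u).$$
Then $u(0)=x$ and
$$g-f=\big(\dot{\bar u}-\bar a_0-G(\bar u)-f\big)+\dot Z+\sum_{i=0}^lM_i(\bar a_i-a_i)+B(\bar u)-B(u).$$
Hence
$$\|g-f\|_{L^p(0,T)}\le c\varepsilon^{1/p}.\tag{2.10}$$

*Step 4: stability.* Let $\eta\le1$ and $v\in\mathcal S_\eta(x,g)$, with $y$ as in (2.1). The difference $k=v-u$ satisfies $k|_{t=0}=0$ and
$$\dot k=\sum_{i=0}^lM_i(q_i-a_i)+B(y)-B(u),\qquad q_i\in\partial\phi_i(y).\tag{2.11}$$
Thus $\|\dot k\|\le2LM+K(1+\|k\|)$, and Gronwall's lemma gives $\|\dot k\|\le c$.

Extend $k$ by its value at $T$ for $t>T$, and put $w=\theta k$. Since $\|k\|\le ct\le ce^s$, we have $w\in H^1(\mathbb R;H)$. Moreover $w'+w/4=\theta m\dot k$. The inequality $\xi^2+1/16\ge(4+\xi^2)/64$ yields
$$W:=\|w\|_E\le8\|\theta m\dot k\|_{E^*}.\tag{2.12}$$

For $\zeta\in H$, two applications of the subgradient inequality give
$$\phi_i(y+\zeta)\ge\phi_i(y)+\langle q_i,\zeta\rangle\ge\phi_i(z)+\langle a_i,y-z\rangle+\langle q_i,\zeta\rangle.$$
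Each $\phi_j$ makes a nonnegative contribution to $D$, and $y-z=(y-v)+k-\omega/\theta$. Therefore
$$\langle q_i-a_i,\zeta\rangle\le D(t,y-z+\zeta)\le D(t,k+\zeta)+2L\big(\eta+\|\omega\|/\theta\big).$$
Take $\zeta=b/\theta$ with $b\in E$, multiply by $\theta^2$, and integrate over $[0,T]$. By (2.9) and (2.7),
$$\int_{\mathbb R}\langle\theta m(q_i-a_i),b\rangle\,ds\le\frac C2\|w+b\|_E^2+c_\lambda(\eta+\gamma).$$
Taking the supremum over $\|b\|_E=W$, we obtain
$$W\|\theta m(q_i-a_i)\|_{E^*}\le2CW^2+c_\lambda(\eta+\gamma).$$
Since $m\le1/\lambda$, we also have
$$\|\theta m(B(y)-B(u))\|_{L^2(ds)}\le\frac K\lambda W+c_\lambda\eta.$$
Inserting these two bounds in (2.11) and (2.12) gives
$$W^2\le\Big(16MC+\frac{8K}\lambda\Big)W^2+c_\lambda(\eta+\gamma)+c_\lambda\eta W.$$
The coefficient in parentheses is at most $1/2$, so $W^2\le c_\lambda(\eta+\gamma)$. By (2.7),
$$\|k(t)\|^2=2\int_0^t\langle k,\dot k\rangle\le c\|k\|_{L^2(0,T)}\le c_\lambda(\eta+\gamma)^{1/2}.$$

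This holds for every $v\in\mathcal S_\eta(x,g)$. Letting $\eta\to0$, we find $d(x,g)\le c_\lambda\gamma^{1/4}$, which is less than $\delta$ for small $\gamma$. Since $\varepsilon$ is arbitrary, (2.10) completes the proof. □

We now drop assumption (L).

**Theorem 2.5.** *Assume (H1) and (H2), and let $1\le p<+\infty$. There is a $G_\delta$ set $\mathcal R\subset\Omega\times L^p(0,+\infty)$ such that, for every $x\in\Omega$, the set $\{f:(x,f)\in\mathcal R\}$ is a dense $G_\delta$ in $L^p(0,+\infty)$. For each $(x,f)\in\mathcal R$ there are $T^*\in(0,+\infty]$ and $u:[0,T^*)\to\Omega$ with the following properties.*

(i) *For every $T<T^*$, $u$ is the unique solution of (1.2) on $[0,T]$, and it is stable.*

(ii) *If $T^*<+\infty$, then $u(t)$ has no limit in $\Omega$ as $t\uparrow T^*$.*

(iii) *If $\phi,\phi_1,\dots,\phi_l$ are bounded above by $c(1+\|\cdot\|^2)$ for some $c$, then $T^*=+\infty$.*

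*Proof.* Fix $x_*\in\Omega$ and an integer $k_0$ larger than the norms of all subgradients of $\phi_0,\dots,\phi_l$ at $x_*$. For $k\ge k_0$, the functions
$$\phi_i^k(x)=\min_{y\in H}\{\phi_i(y)+k\|x-y\|\}$$
are finite, convex and $k$-Lipschitz. The minimum is attained by coercivity. If $i\ge1$ and $y$ is a minimizer, then
$$\phi_i^k(x+h)-\phi_i^k(x)\le\phi_i(y+h)-\phi_i(y).$$
So the convex function $\phi_i^k$ is Fréchet differentiable everywhere, and hence of class $C^1$. Let $(P_k)$ be problem (1.2) with each $\phi_i$ replaced by $\phi_i^k$. It satisfies (L), and we denote its function $d$ on $[0,T]$ by $d_{k,T}$.

Let $\Omega_k$ be the set of points near which all the $\phi_i$ are finite and $k$-Lipschitz. These open sets increase to $\Omega$. On $\Omega_k$ each $\phi_i$ has subgradients of norm at most $k$, so $\phi_i^k=\phi_i$ there. Define
$$\mathcal R=\{(x,f)\in\Omega\times L^p(0,+\infty):d_{k,T}(x,f)=0\text{ for all integers }k\ge k_0,\ T\ge1\}.$$
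This set is a $G_\delta$ by Proposition 2.1. Its sections are dense by Proposition 2.4 and Baire's theorem.

Let $(x,f)\in\mathcal R$. Each $(P_k)$ has a solution $u^k$ on $[0,+\infty)$ which is stable on bounded intervals. For $k$ so large that $x\in\Omega_k$, put
$$T_k=\sup\{t:u^k([0,t])\subset\Omega_k\}>0.$$
On $[0,T_k)$ the function $u^k$ solves both (1.2) and $(P_{k+1})$. Hence $u^{k+1}=u^k$ there, and $T_{k+1}\ge T_k$. This defines a solution $u$ on $[0,T^*)$, where $T^*=\sup_kT_k$.

(i) Let $T<T_k$, and choose $\rho>0$ such that $\Omega_k$ contains the $3\rho$-neighborhood of $u([0,T])$. Given $\varepsilon<\rho$, take $\eta<\rho$ from the stability of $u^k$. As long as an $\eta$-solution $v$ of (1.2) satisfies $\|v-u\|\le\rho$, it is an $\eta$-solution of $(P_k)$. If its data are $\eta$-close to $(x,f)$, it then satisfies $\|v-u\|\le\varepsilon<\rho$. By continuity this bound persists on its whole interval of definition in $[0,T]$. So $u$ is stable, and therefore unique.

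(ii) If $u$ had a limit in $\Omega$ at $T^*<+\infty$, the closure of its range would be a compact subset of $\Omega_k$ for some $k$. Then $u^k=u$ on $[0,T^*)$ and $T_k>T^*$, a contradiction.

(iii) In this case $\Omega=H$, and $\partial\phi+G$ has linear growth. If $T^*$ were finite, Gronwall's lemma would give $\dot u\in L^1(0,T^*)$, contrary to (ii). □

**Example 2.6.** Theorem 2.5 applies to the following systems.

(a) The expansive system $\dot u\in\partial\varphi(u)+f$, where $\varphi:H\to\mathbb R$ is continuous and $\phi=\varphi+\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa$. Here $\partial\varphi(x)=\partial\phi(x)-\kappa x$. This class contains all functions with Lipschitz gradient. It also contains nondifferentiable quasiconvex functions such as $\arctan(\psi^3)$, with $\psi$ convex and Lipschitz; compare [9, Example 2.5].

(b) The gradient flow $\dot u+\nabla(\phi_1-\phi_2)(u)=f$ of a difference of $C^1$ convex functions.

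(c) The Hamiltonian system $\dot u=\mathcal J\nabla\phi_1(u)+f$, with $\mathcal J$ bounded and skew-adjoint, and $\phi_1$ convex of class $C^1$.

**Remark 2.7.** The restrictions $p<+\infty$ and $\Omega\ne\emptyset$ are needed, already for $G=0$.

If $H=\mathbb R$, $\phi=|\cdot|$, $x=0$ and $\|f\|_\infty<1$, then $0$ and $\pm t+\int_0^tf$ are three solutions.

If $f\in L^2$ and $u$ is a solution on $[0,T]$, then the smoothing effect [5, Theorem 3.6] applied to $u(T-\cdot)$ gives $u(0)\in\operatorname{dom}\phi$. When $\Omega=\emptyset$, the set $\operatorname{dom}\phi=\bigcup_n\{\phi\le n\}$ is meagre. So the solvable data are meagre in $H\times L^2(0,+\infty)$.

**Open problem.** Let $\phi$ be an arbitrary $C^1$ quasiconvex function on $H$. Does $\dot u=\nabla\phi(u)+f$, $u(0)=x$, have a local solution for generic $f\in L^1(0,+\infty)$?

## 3. Discrete case

The explicit discretization of (1.2) is
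$$u_{n+1}-u_n\in\lambda_n\big(\partial\phi(u_n)+G(u_n)\big)+f_n,\qquad\lambda_n>0.\tag{3.1}$$
We put $t_n=\sum_{j<n}\lambda_j$. For the data given by Theorem 2.5, the scheme converges strongly as the step sizes tend to zero.

**Theorem 3.1.** *Assume (H1) and (H2). Let $(x,f)\in\mathcal R$, $u$ and $T^*$ be as in Theorem 2.5, and let $T<T^*$ and $\varepsilon>0$. There is $\delta>0$ with the following property. Suppose that $\|u_0-x\|\le\delta$, that $\lambda_n\le\delta$ for all $n$, and that*
$$\Big\|\sum_{j<n}f_j-\int_0^{t_n}f\,dt\Big\|\le\delta\quad\text{whenever }t_n\le T.\tag{3.2}$$
*Then, for any choice of subgradients in (3.1), we have $u_n\in\Omega$ and $\|u_n-u(t_n)\|\le\varepsilon$ whenever $t_n\le T$.*

*Proof.* The set $u([0,T])$ is compact. After decreasing $\varepsilon$, we may assume that its closed $\varepsilon$-neighborhood lies in $\Omega$, and that $\partial\phi+G$ is bounded there by a constant $c$. Let $\eta$ correspond to $\varepsilon/2$ in the definition of stability. Choose $\delta\le\varepsilon/4$ such that
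$$(2+c)\delta+\int_t^{t+\delta}\|f\|\le\eta\qquad\forall t\in[0,T].$$

We argue by induction, the case $n=0$ being clear. Assume that $t_{n+1}\le T$ and $\|u_j-u(t_j)\|\le\varepsilon$ for $j\le n$. Let $q_j\in\partial\phi(u_j)$ be the subgradients used in (3.1). Define $v$ and $y$ by $v(0)=x$ and
$$\dot v=q_j+G(u_j)+f,\qquad y=u_j\qquad\text{on }[t_j,t_{j+1}),\quad j\le n.$$
By (3.2), $\|v(t_j)-u_j\|\le2\delta$ for $j\le n+1$. The choice of $\delta$ then gives $\|v-y\|\le\eta$, so $v$ is an $\eta$-solution on $[0,t_{n+1}]$. Consequently
$$\|u_{n+1}-u(t_{n+1})\|\le2\delta+\varepsilon/2\le\varepsilon.\qquad\square$$

**Remark 3.2.** Condition (3.2) concerns only the partial sums of the errors $f_j-\int_{t_j}^{t_{j+1}}f$. The sum of their norms may be large.

## 4. Nonexistence of solutions

We first show that $\partial\phi$ cannot be replaced by a general continuous monotone operator. Let $(e_k)$ be the canonical basis of $\ell^2$, and put $P_kx=\sum_{j\ge k}x_je_j$ and $r_k=\|P_kx\|$. Define
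$$(Ax)_k=x_kr_k^{-1/3},\tag{4.1}$$
with the value $0$ when $r_k=0$. Weighting coordinates by a function of the tail norm is a device of Shkarin [18]; see also [13]. The point here is that (4.1) is monotone.

**Theorem 4.1.** *The operator $A:\ell^2\to\ell^2$ is continuous and monotone, and $\|Ax\|\le2\|x\|^{2/3}$. Moreover:*

(i) *The problem $\dot u=Au$, $u(0)=x$, has no local solution unless $x$ is finitely supported.*

(ii) *For every $x\in\ell^2$ and $1\le p<+\infty$, the set of $f$ for which $\dot u=Au+f$, $u(0)=x$, has a local solution is meagre in $L^p((0,+\infty);\ell^2)$.*

*Proof.* Since $x_k^2=r_k^2-r_{k+1}^2$, we have
$$\|P_NAx\|^2\le\int_0^{r_N^2}s^{-1/3}ds=\tfrac32r_N^{4/3}.$$
This gives the growth bound. As each coordinate of $A$ is continuous, it also gives the continuity of $A$.

By density it suffices to prove monotonicity on each $\mathbb R^n$. Let $x,h\in\mathbb R^n$ with $x_n\ne0$, and put $S_k=\sum_{j\ge k}x_jh_j$ and $\Sigma=\sum_kh_k^2r_k^{-1/3}$. Then
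$$\langle A'(x)h,h\rangle=\Sigma-\tfrac13\sum_kx_kh_kS_kr_k^{-7/3}.$$
We have $S_k^2\le r_k^2\sum_{j\ge k}h_j^2$ and
$$\sum_{k\le j}x_k^2r_k^{-7/3}\le r_j^{-1/3}+\int_{r_j^2}^{\infty}s^{-7/6}ds=7r_j^{-1/3}.$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_kx_kh_kS_kr_k^{-7/3}\Big)^2\le\Sigma\sum_kx_k^2S_k^2r_k^{-13/3}\le\Sigma\sum_jh_j^2\sum_{k\le j}x_k^2r_k^{-7/3}\le7\Sigma^2.$$
Since $\sqrt7<3$, we get $\langle A'(x)h,h\rangle\ge0$. A segment whose endpoints lie off $\{x_n=0\}$ meets this hyperplane at most once. Monotonicity follows along such segments, and then everywhere by continuity.

Let $u$ solve $\dot u=Au+f$ on $[t_0,T]$, and put $\rho=\|P_ju\|$. We claim that
$$\rho(t_0)>\int_{t_0}^T\|P_jf\|\,dt\quad\Longrightarrow\quad\rho(T)\ge\Big(\frac{T-t_0}3\Big)^3.\tag{4.2}$$
Indeed, $\langle Ax,P_jx\rangle\ge r_j^{5/3}$, so $\dot\rho\ge\rho^{2/3}-\|P_jf\|$ as long as $\rho>0$. Hence
$$\rho(t)\ge R(t):=\rho(t_0)-\int_{t_0}^T\|P_jf\|+\int_{t_0}^t\rho^{2/3}>0$$
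on all of $[t_0,T]$. Integrating $\dot R\ge R^{2/3}$ proves (4.2).

(i) If $x$ is not finitely supported, (4.2) gives $\|P_ju(T)\|\ge(T/3)^3$ for all $j$. This is impossible in $\ell^2$.

(ii) Let $\mathcal E_{T,N}$ be the set of $f$ admitting a solution on $[0,T]$ with $\|P_Nu(T)\|<(T/6)^3$. These sets, for rational $T>0$ and $N\in\mathbb N$, cover all solvable $f$. We show that each is nowhere dense.

The functions $f_0$ with $P_jf_0=0$ for some $j\ge N$ are dense in $L^p$. Given such $f_0$ and $j$, put
$$v(t)=\varepsilon(T/2-t)_+e_j,\qquad g=f_0+\dot v-Av.$$
Then $g\to f_0$ as $\varepsilon\to0$, and we can choose $\varepsilon$ arbitrarily small with $\delta=\|P_jx-v(0)\|>0$.

Suppose that $\|f-g\|_{L^1(0,T)}<\delta$ and that $u$ is a solution on $[0,T]$ with forcing $f$. Since $P_jA=AP_j$, the functions $P_ju$ and $v$ solve the system with forcing $P_jf$ and $P_jg$, respectively. Both $v$ and $P_jg$ vanish for $t>T/2$. By monotonicity,
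$$\|P_ju(T/2)\|\ge\delta-\int_0^{T/2}\|f-g\|>\int_{T/2}^T\|f-g\|\ge\int_{T/2}^T\|P_jf\|.$$
Now (4.2) gives $\|P_Nu(T)\|\ge\|P_ju(T)\|\ge(T/6)^3$. Thus a neighborhood of $g$ misses $\mathcal E_{T,N}$. □

We turn to the unforced gradient system. We shall build a convex function whose flow steers a generic point of a ball into a fixed subspace, where the solution cannot be continued. The first lemma provides the obstruction to continuation.

Let $Y=L^2((1,9);\mathbb R)$, and define
$$(Qy)(s)=sy(s),\qquad|y|_Q=\langle Qy,y\rangle^{1/2},\qquad b(s)=\frac{9-s}7.$$
Then
$$\beta^2:=\langle Q^{-1}b,b\rangle=\frac{81\log9-104}{49}>\Big(\frac65\Big)^2,\qquad\int_1^9\frac{s\,b(s)^2}{(9-s)^2}\,ds=\frac{40}{49}<1.\tag{4.3}$$

**Lemma 4.2.** *There is no $C^1$ curve $\xi:(0,r_0]\to Y$ such that*
$$\frac{d\xi}{dr}=\frac{Q\xi}{|\xi|_Q}+b,\qquad\xi(0+)=0,\qquad\|\xi(r)\|\ge\frac r5.$$

*Proof.* Suppose that $\xi$ exists. Its derivative is bounded, so $y(t)=e^{-t}\xi(e^t)$ is bounded, and $\|y\|\ge1/5$. Moreover $\dot y=\nabla F(y)$, where
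$$F(y)=|y|_Q+\langle b,y\rangle-\tfrac12\|y\|^2.$$
The function $F(y(t))$ is bounded and has derivative $\|\nabla F(y(t))\|^2$. Hence there are $t_k\to-\infty$ such that $y_k=y(t_k)$ satisfies
$$\nabla F(y_k)\to0,\qquad|y_k|_Q\to\mu>0,\qquad y_k\to y_*\text{ weakly}.$$
It follows that $(\mu-Q)y_k\to\mu b$ strongly, and so $y_*(s)=\mu b(s)/(\mu-s)$. Since $y_*\in Y$, we have $\mu\notin[1,9)$.

By (4.3), $|y_*|_Q>\mu$ if $\mu<1$, and $|y_*|_Q<\mu$ if $\mu\ge9$. In either case $y_k$ does not converge strongly. Thus $\mu-Q$ has no bounded inverse, which leaves only $\mu=9$.

The function
$$\tilde F(y)=\tfrac1{18}|y|_Q^2+\tfrac92+\langle b,y\rangle-\tfrac12\|y\|^2$$
is concave and majorizes $F$. Also $\nabla\tilde F(y_k)\to0$ and $\tilde F(y_k)-F(y_k)\to0$. So for every $z\in Y$,
$$F(z)\le\tilde F(y_k)+\langle\nabla\tilde F(y_k),z-y_k\rangle=F(y_k)+o(1).$$
Thus $F(y_k)\to\sup F$. Since $F(y(t))$ is nondecreasing and $t_k\to-\infty$, it is constant. Then $y$ is constant and $y_k$ converges strongly, a contradiction. □

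The second lemma lets us switch a convex potential on and off with a Hölder continuous gradient. Fix a smooth nondecreasing function $\zeta$ which is $0$ on $(-\infty,0]$, equals $e^{-1/\tau}$ for small $\tau>0$, and is $1$ on $[1,+\infty)$. Then $\zeta'\le c_\alpha\zeta^\alpha$ for every $\alpha\in(0,1)$.

**Lemma 4.3.** *Let $K$ be a nonempty closed convex subset of a Hilbert space $X$, whose elements have norm at most $\ell\le1$. Given an interval $[s,s+h]$ with $0<h\le1$, put $\mu(\tau)=\zeta((\tau-s)/h)$ and*
$$\Psi(x,\tau)=\mu'(\tau)\max_{g\in K}\Big\{\langle g,x\rangle-\frac{\mu(\tau)}{20}\|g\|^2\Big\}.$$
*Then $\Psi$ is of class $C^1$ and vanishes for $\tau\notin(s,s+h)$. For $\tau>s$ we have $\nabla_x\Psi=\mu'g$, where $g$ is the projection of $10x/\mu(\tau)$ onto $K$. On the ball $\mathbb B(0,R)$ of $X\times\mathbb R$, with constants independent of $K,\ell,s,h$:*

(i) *$|\Psi|+\|\nabla\Psi\|\le c\ell h^{-3}$;*

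(ii) *$\nabla\Psi$ is $\alpha$-Hölder with constant $c_\alpha\ell^{1-\alpha}h^{-3}$, for each $\alpha\in(0,1)$;*

(iii) *$\Psi$ is a supremum of smooth functions with $C^2$ norms at most $c\ell h^{-3}$.*

*Proof.* Statement (iii) is immediate, since $\mu'\ge0$. Let $V$ denote the maximum. For $\tau>s$, the maximizer is the stated projection $g$, characterized by
$$\langle10x-\mu g,\tilde g-g\rangle\le0\qquad\forall\tilde g\in K.$$
Take two points $(x,\tau)$ and $(\tilde x,\tilde\tau)$ with $\tau,\tilde\tau>s$, at distance $\delta$. Adding their characterizations gives
$$\mu\|g-\tilde g\|\le10\|x-\tilde x\|+\ell|\mu-\tilde\mu|\le c\delta/h.$$
Thus $g$ is locally Lipschitz for $\tau>s$, and there
$$\nabla\Psi=\Big(\mu'g,\ \mu''V-\frac{(\mu')^2}{20}\|g\|^2\Big).$$
This expression tends to zero as $\tau\downarrow s$, uniformly on bounded sets. So $\Psi$ is $C^1$ and (i) holds.

Since also $\|g-\tilde g\|\le2\ell$ and $\mu'\le c_\alpha\mu^\alpha/h$, we obtain
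$$\mu'\|g-\tilde g\|\le c_\alpha\frac{\mu^\alpha}h\,\ell^{1-\alpha}\Big(\frac\delta{h\mu}\Big)^\alpha\le c_\alpha\ell^{1-\alpha}h^{-2}\delta^\alpha.$$
On the ball, $|V|\le c\ell$ and $V$ is Lipschitz with constant $c\ell/h$. Statement (ii) now follows from the formula for $\nabla\Psi$. □

The third lemma does the steering. Let
$$X=Z_1\oplus Z_2\oplus\cdots\oplus Y,$$
where $Z_n$ is a copy of $\ell^2$ with orthonormal basis $(e_{n,i})_i$. From now on $P_n$ is the orthogonal projection onto $Z_n\oplus Z_{n+1}\oplus\cdots\oplus Y$. Choose a dense sequence $(c_{n,i})_i$ in the unit sphere of $P_{n+1}X$. For $\varepsilon>0$ put $\varepsilon_n=\varepsilon(2/3)^n$ and
$$g_{2n-1,i}=\varepsilon_n(100c_{n,i}+4e_{n,i}),\qquad g_{2n,i}=\varepsilon_n\big(-\tfrac{201}2c_{n,i}+10^5e_{n,i}\big).$$
Define the open cones
$$O_{j,i}=\Big\{x\in X:\inf_{k\ne i}\langle g_{j,i}-g_{j,k},x\rangle>0\Big\},\qquad O_j=\bigcup_iO_{j,i}.$$
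A step along $g_{2n-1,i}$ records the approximate direction of $P_{n+1}x$ in a coordinate of $Z_n$. The next step uses this record to shorten $P_{n+1}x$.

**Lemma 4.4.** (i) *$O_{j,i}+tg_{j,i}\subset O_{j,i}$ for $t\ge0$, and $O_j$ is dense in $X$.*

(ii) *Let $x\in O_{2n-1,i}$ with $\|P_nx\|\le\varepsilon_n$, and let $|\nu_1-1|,|\nu_2-1|\le10^{-4}$. Then $x'=x+\nu_1g_{2n-1,i}$ belongs to $O_{2n,i}$, and*
$$\|P_{n+1}(x'+\nu_2g_{2n,i})\|\le\varepsilon_{n+1}.$$

*Proof.* (i) Let $j\in\{2n-1,2n\}$. The norm of $g_{j,i}$ does not depend on $i$, so for $k\ne i$,
$$\langle g_{j,i}-g_{j,k},g_{j,i}\rangle=\tfrac12\|g_{j,i}-g_{j,k}\|^2\ge16\varepsilon_n^2.$$
This proves the inclusion. Given $x$ and $t>0$, choose $i$ with $\langle g_{j,i},x\rangle\ge\sup_k\langle g_{j,k},x\rangle-t\varepsilon_n^2$. Then $x+tg_{j,i}\in O_{j,i}$, which proves density.

(ii) By scaling we may take $\varepsilon_n=1$. Put $y=P_{n+1}x$ and $z_k=\langle x,e_{n,k}\rangle$, so that $\|y\|\le1$ and $|z_k|\le1$. From $x\in O_{2n-1,i}$ and the density of $(c_{n,k})_k$ we get $\langle c_{n,i},y\rangle\ge\|y\|-0.08$. Hence
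$$\|y-\tfrac12c_{n,i}\|^2\le\|y\|^2-\|y\|+0.33\le0.33.$$
We have $\|P_{n+1}x'\|\le102$, and $\langle x',e_{n,i}-e_{n,k}\rangle\ge4\nu_1-2>1$ for $k\ne i$. Therefore
$$\langle g_{2n,i}-g_{2n,k},x'\rangle\ge10^5-201\cdot102>0,$$
and $x'\in O_{2n,i}$. Finally,
$$\|P_{n+1}(x'+\nu_2g_{2n,i})\|=\big\|y+(100\nu_1-\tfrac{201}2\nu_2)c_{n,i}\big\|\le\sqrt{0.33}+0.021<\tfrac23.\qquad\square$$

In the next proof, the use of one coordinate as a clock and of countably many copies of one system follows [18, 13].

**Theorem 4.5.** *On every infinite-dimensional Hilbert space $H$ there is a Lipschitz convex function $\phi$, whose gradient is Hölder continuous of every order $\alpha\in(0,1)$, with the following property. For all $x$ in a residual subset of $H$, the problem*
$$\dot u=\nabla\phi(u),\qquad u(0)=x,$$
*has no solution on any interval $[0,T]$, $T>0$.*

*Proof.* *Step 1: a convex function on $X\times\mathbb R$.* Let $s_j=2-1/j$ and $h_j=s_{j+1}-s_j$. Let $\Psi_j$ and $\mu_j$ be given by Lemma 4.3 for the interval $[s_j,s_{j+1}]$ and the closed convex hull of $\{g_{j,i}\}_i$. The corresponding bounds satisfy $\ell_j\le c\varepsilon(2/3)^{j/2}$, so
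$$\sum_j\ell_jh_j^{-3}\le c\varepsilon,\qquad\sum_j\ell_j^{1-\alpha}h_j^{-3}<+\infty\quad(0<\alpha<1).$$
Let $\tilde\Psi$ and $\mu_\infty$ be given by the same lemma for the interval $[2,3]$ and the closed ball of $Y$ with center $0$ and radius $\varepsilon$. Writing $y$ for the $Y$-component of $x$, put
$$\Psi_\infty(x,\tau)=\tilde\Psi(Q^{1/2}y,\tau)+\varepsilon\mu_\infty'(\tau)\langle b,y\rangle.$$

Let $\chi\ge0$ be a smooth radial function on $X\times\mathbb R$, equal to $1$ on $\mathbb B(0,4)$ and to $0$ outside $\mathbb B(0,5)$. Let $\mathfrak h(w)=\frac12\|w\|^2$ for $\|w\|\le6$, and $\mathfrak h(w)=6\|w\|-18$ otherwise. With $\kappa=10^{-6}$, define
$$\Phi=\tau+\kappa\mathfrak h+\chi\Big(\sum_{j\ge1}\Psi_j+\Psi_\infty\Big).$$

By Lemma 4.3(iii), the last term becomes convex after adding $c\varepsilon\|\cdot\|^2$. For small $\varepsilon$, the function $\Phi$ is therefore convex on $\mathbb B(0,6)$. It equals $\tau+\kappa\mathfrak h$ outside $\mathbb B(0,5)$, so it is locally convex, and hence convex. Also $\Phi(0)=0$. By Lemma 4.3(i) and (ii), $\nabla\Phi$ is Hölder continuous of every order $\alpha\in(0,1)$. We fix $\varepsilon<1/2$ so small that, in addition,
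$$\|\nabla\Phi-(0,1)\|\le10^{-5}\quad\text{everywhere}.\tag{4.4}$$

Consider solutions $(x(t),\tau(t))$ of $\dot w=\nabla\Phi(w)$ starting in $U_1=\mathbb B(0,\varepsilon_1)$, for $t\le3$. By (4.4) they remain in $\mathbb B(0,4)$ and satisfy $|\dot\tau-1|\le10^{-5}$. Let $t_j$ and $t_\infty$ be the times at which $\tau=s_j$ and $\tau=2$, when these levels are reached. A solution defined on $[0,3]$ has $t_\infty<3$. For $j\le\infty$ put
$$\nu_j(t)=\int_{t_j}^te^{-\kappa r}\mu_j'(\tau(r))\,dr.$$
Since $|e^{-\kappa r}/\dot\tau(r)-1|\le10^{-4}$, we have
$$|\nu_j(t)-\mu_j(\tau(t))|\le10^{-4}\mu_j(\tau(t)).\tag{4.5}$$

*Step 2: one stage.* Suppose that $x(t_j)\in O_{j,i}$, and write $g=g_{j,i}$. Let
$$\mathcal O=\{(x,\tau):x-\mu_j(\tau)g/10\in O_{j,i}\}.$$
On this open set $g$ is a maximizer in the definition of $\Psi_j$. Thus $\Psi_j$ coincides there with the smooth function $\mu_j'\big(\langle g,x\rangle-\mu_j\|g\|^2/20\big)$. While the solution remains in $\mathcal O$ and $\tau\le s_{j+1}$, it satisfies $\dot x=\kappa x+\mu_j'(\tau)g$. That is,
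$$e^{-\kappa t}x(t)=e^{-\kappa t_j}x(t_j)+\nu_j(t)g.\tag{4.6}$$
By (4.5), $\nu_j\ge e^{-\kappa t}\mu_j/10$. So (4.6) and Lemma 4.4(i) show that the solution cannot reach the boundary of $\mathcal O$.

Hence the solution exists and is unique until $\tau=s_{j+1}$. It follows a smooth vector field with $\dot\tau>0$, so the transition map $x(t_j)\mapsto x(t_{j+1})$ is a local diffeomorphism.

*Step 3: generic points reach $\{y=0\}$.* For initial points in $U_1$, the position $x(t_1)$ is
$$\pi_1(x,\tau)=\frac{1+\kappa}{1+\kappa\tau}\,x.$$
This map is continuous and open. Suppose that $U_j$ is open and dense in $U_1$, that solutions from $U_j$ exist and are unique up to $t_j$, and that $\pi_j=x(t_j)$ is continuous and open on $U_j$. By Lemma 4.4(i) and Step 2, the set $U_{j+1}=\pi_j^{-1}(O_j)$ has the same properties with $j+1$ in place of $j$. Hence $\mathcal N=U_1\setminus\bigcap_jU_j$ is meagre.

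For an initial point in $U_1\setminus\mathcal N$, an induction using (4.5), (4.6) and Lemma 4.4(ii) gives
$$e^{-\kappa t_{2n-1}}\|P_nx(t_{2n-1})\|\le\varepsilon_n\qquad\forall n\ge1.$$
Since $Y\subset P_nX$ for all $n$, any solution from this point defined on $[0,3]$ satisfies $y(t_\infty)=0$.

*Step 4: no such solution exists.* For $t$ slightly larger than $t_\infty$, the function $\xi=e^{-\kappa t}y$ would satisfy
$$\dot\xi=\varepsilon\dot\nu_\infty\Big(\frac{Qy}{\max\{|y|_Q,\ \varepsilon\mu_\infty(\tau)/10\}}+b\Big),\qquad\xi(t_\infty)=0,\tag{4.7}$$
with $\dot\nu_\infty>0$. Take the inner product with $Q^{-1}b$ and use $|\langle y,b\rangle|\le\beta|y|_Q$. This gives
$$\langle\xi,Q^{-1}b\rangle\ge\varepsilon\nu_\infty(\beta^2-\beta).$$
Since $\|Q^{-1}b\|\le\beta$, it follows from (4.3) and (4.5) that
$$|y|_Q\ge\|\xi\|\ge\varepsilon\nu_\infty/5\ge\varepsilon\mu_\infty(\tau)/10.$$
Thus the maximum in (4.7) equals $|y|_Q$. In the variable $r=\varepsilon\nu_\infty(t)$, the curve $\xi$ contradicts Lemma 4.2. Therefore no solution starting in $U_1\setminus\mathcal N$ exists on $[0,3]$.

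*Step 5: arbitrarily short intervals.* On $\mathcal H=\ell^2(\mathbb N;X\times\mathbb R)$ define
$$\phi(w)=\sum_{k\ge1}k4^{-k}\Phi(2^kw_k).$$
This function is convex and Lipschitz. Its gradient is $\alpha$-Hölder for every $\alpha\in(0,1)$, because $\sum_kk2^{-k(1-\alpha)}<+\infty$. If $u$ solves $\dot u=\nabla\phi(u)$ on $[0,T]$, then $t\mapsto2^ku_k(t/k)$ solves $\dot w=\nabla\Phi(w)$ on $[0,kT]$.

For each $N$, the set $\{w:2^kw_k\in U_1\text{ for some }k\ge N\}$ is open and dense. For each $k$, the set $\{w:2^kw_k\in\mathcal N\}$ is meagre. So a generic $w$ satisfies $2^kw_k\in U_1\setminus\mathcal N$ for infinitely many $k$. Given $T>0$, choose such a $k$ with $kT\ge3$. By Step 4, there is no solution on $[0,T]$ starting at $w$.

Finally, $H$ contains a closed subspace isometric to the separable space $\mathcal H$. We compose $\phi$ with the orthogonal projection onto this subspace. □

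**Remark 4.6.** The solvable initial points are nevertheless dense. Let $\phi$ be any $L$-Lipschitz convex function, and let $S(t)$ be the semigroup generated by $-\partial\phi$. Take $v\in\mathcal S_\eta(x,0)$, with $G=0$. Then $u(t)=S(T-t)v(T)$ solves $\dot u\in\partial\phi(u)$, and monotonicity gives $\frac d{dt}\|u-v\|^2\ge-4L\eta$. Hence $\|u(0)-x\|^2\le4L\eta T$. In particular, for the function of Theorem 4.5, the range of $S(T)$ is dense and meagre for every $T>0$.

## 5. Conclusions

Under (H1) and (H2), the expansive system (1.2) is well posed, up to a maximal time, from every interior point of the domain for a generic forcing term in $L^p$, $1\le p<+\infty$. For the same data, the explicit scheme approximates the solution in norm. Neither compactness nor differentiability of $\phi$ is needed. In infinite dimensions the forcing term is essential, since without it a convex function with Hölder continuous gradient can have no trajectory from a generic point. Monotonicity and continuity alone do not suffice either.

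Two questions remain in addition to the quasiconvex problem stated in Section 2. We do not know whether generic existence persists when the functions $\phi_i$ in (H2) are nondifferentiable. Nor do we know whether, for $\phi$ convex of class $C^1$, it holds in the smaller class of forcing terms $W^{1,1}((0,+\infty);H)$ used in [9].
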